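# A Short Proof of the Coverage Guarantees for Split Conformal Classification with Unsupervised Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal classifiers can be calibrated without calibration labels, by weighting the candidate labels so that the calibration samples resemble the training samples. Mazuelas (2025) bounded the training-conditional coverage of such classifiers by comparing their threshold with supervised quantiles at shifted levels and then invoking the Beta law of conformal coverage. This paper proves the same bounds, with the same hypotheses and constants, without either step. The coverage gap is reduced to a sum of four terms. Two are bounded directly from the definitions, and the other two by tail bounds that we derive from Doob's and McDiarmid's inequalities. The argument also accounts for the randomness of the bias term, which the original proof treats as fixed.

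## 1 Introduction

Split conformal prediction turns a score function into prediction sets by thresholding it at a quantile of held-out scores [1]. When the held-out samples are labeled, the coverage achieved given the data concentrates around its target [2]. Mazuelas [3] introduced a method for unlabeled calibration samples, in which weights fitted to the training data stand in for the missing labels. The main theorem of that work bounds the resulting change in coverage by an optimization term, a bias term and a complexity term.

To our knowledge, the proof in [3] is the only one available for this theorem. It proceeds by reduction to the supervised case, which requires quantile comparisons, the law of an order statistic, and a sub-Gaussian estimate for Beta distributions. Other conformal methods have been analyzed directly through concentration inequalities [4], notably the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant [5, 6]. Bounds of this type have been used for data-dependent target levels [7], covariate shift [8] and, closest to our setting, calibration weights fitted to moment constraints [9]. The sharp DKW inequality is itself a substantial result. Reeve [10] replaced Massart's long proof by a martingale argument, with a parameter obtained from a saddle-point analysis, and Le Boudec [11] reports a further simplification.

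We take the direct route and also prove the DKW bound that it needs. The paper makes three contributions.

- We derive both bounds in Theorem 1 of [3] from one identity, without comparing quantiles or using Beta distributions.
- We prove the sharp one-sided DKW inequality in half a page. The martingale is Reeve's, and an explicit choice of its parameter replaces the saddle-point analysis.
- We obtain the kernel guarantees in Theorem 2 of [3] from the same identity.

*Notations:* We write $[k]=\{1,\dots,k\}$, $\mathbb I\{\cdot\}$ for an indicator, and $Qg$ for the integral of a function $g$ against a measure $Q$. As usual, the functions and suprema that appear are assumed measurable.

## 2 Preliminaries and existing approach to the coverage guarantees

Let $P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, with $\mathcal Y=[c]$. The dataset $\mathcal D$ consists of $m$ training pairs $\widetilde Z_j$ and $n$ calibration pairs $Z_i=(X_i,Y_i)$, whose labels $Y_i$ are not observed. These pairs and the test pair $(X,Y)$ are i.i.d. with law $P$. A score $S:\mathcal Z\to\mathbb R$ is built from the training pairs. Randomized scores are covered by appending their random seed to the instance.

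*Label weights* $\mathbf w$ are numbers $w_i(y)\ge0$ with $\sum_y w_i(y)=1$ for each $i\in[n]$. They may depend on the data in any way. The calibration pairs, the training pairs and the weights define three probability measures:

$$
P_ng=\frac1n\sum_{i\in[n]}g(Z_i),\qquad 
\widetilde P_mg=\frac1m\sum_{j\in[m]}g(\widetilde Z_j),\qquad 
P_{\mathbf w}g=\frac1n\sum_{i\in[n],\,y\in\mathcal Y}w_i(y)\,g(X_i,y).
$$

For $q\in[-\infty,\infty]$, let $\chi_q(z)=\mathbb I\{S(z)\le q\}$. Given $\alpha\in[0,1]$, put $\beta=(1-\alpha)(1+1/n)$. Algorithm 2 of [3] returns

$$
\mathcal C(x)=\{y:S(x,y)\le\widehat q\,\},\qquad 
\widehat q=\inf\{q\in\mathbb R:P_{\mathbf w}\chi_q\ge\beta\},
\tag{1}
$$

where $\inf\emptyset=\infty$. With $\chi_{\mathcal C}=\chi_{\widehat q}$, the coverage is $\mathbb P\{Y\in\mathcal C(X)\mid\mathcal D\}=P\chi_{\mathcal C}$.

The guarantees refer to a fixed nonempty family $\mathcal F$ of real functions on $\mathcal Z$, with $|f(z)-f(z')|\le B$ for all $f\in\mathcal F$ and $z,z'\in\mathcal Z$. Write $\|g\|_n=\frac1n\sum_{i,y}|g(X_i,y)|$. The objective value of the weights, the bias and the Rademacher complexity are

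$$
\Phi(\mathbf w)=\sup_{f\in\mathcal F}|(P_{\mathbf w}-\widetilde P_m)f|,\qquad
D(\chi_{\mathcal C},\mathcal F)=\inf_{f\in\mathcal F}\|\chi_{\mathcal C}-f\|_n,\qquad
\mathcal R_k(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i\in[k]}\sigma_if(Z_i).
$$

In the last expression, the $Z_i$ are $k$ i.i.d. draws from $P$ and the $\sigma_i$ are independent uniform signs. The proof in [3] uses the complexity with an absolute value inside the supremum. That version is at least as large, so our bounds hold under either convention.

The approach in [3] first places $\widehat q$ between two quantiles of the unobserved scores $S(Z_i)$. It then bounds the shift in their levels by a quantity that includes $D(\chi_{\mathcal C},\mathcal F)$, and applies the supervised coverage results at the shifted levels. Those results require a level that does not depend on the calibration samples, whereas $D(\chi_{\mathcal C},\mathcal F)$ does depend on them. As written, this last step therefore applies to deterministic upper bounds for the shift. The issue does not arise in the proof below.

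We quote only the following two textbook inequalities.

- **Doob's maximal inequality** [12]. A nonnegative martingale $M_1,\dots,M_k$ satisfies $\mathbb P\{\max_jM_j\ge a\}\le\mathbb EM_1/a$ for all $a>0$.
- **McDiarmid's inequality** [13]. Let $W$ be a function of finitely many independent variables that changes by at most $a_j$ when only the $j$-th variable changes. Then, for $\eta\in(0,1)$, we have $W\le\mathbb EW+\big(\tfrac12\log(1/\eta)\sum_ja_j^2\big)^{1/2}$ with probability at least $1-\eta$.

## 3 Direct analysis of unsupervised calibration

### 3.1 Decomposition of the coverage gap

The threshold in (1) makes $P_{\mathbf w}\chi_{\mathcal C}$ nearly equal to $1-\alpha$, and the coverage is $P\chi_{\mathcal C}$. It is therefore enough to compare two integrals of the same function. For every $f\in\mathcal F$,

$$
(P-P_{\mathbf w})\chi_{\mathcal C}
=(P-P_n)\chi_{\mathcal C}
+(P_n-\widetilde P_m)f
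+(\widetilde P_m-P_{\mathbf w})f
+(P_n-P_{\mathbf w})(\chi_{\mathcal C}-f).
\tag{2}
$$

The first term is the error of an empirical distribution function, and the second compares two i.i.d. samples. The third and fourth are at most $\Phi(\mathbf w)$ and $\|\chi_{\mathcal C}-f\|_n$ in absolute value.

The last three terms also appear in Lemma 2 of [3], where they bound the shift of a quantile level. Placing the first term beside them makes the passage through supervised quantiles unnecessary.

### 3.2 Performance guarantees

For $\delta\in(0,1)$, let

$$
\varepsilon=\sqrt{\frac{\log(2/\delta)}{2n}},\qquad
\rho=2\big(\mathcal R_n(\mathcal F)+\mathcal R_m(\mathcal F)\big)+B\sqrt{\Big(\frac1n+\frac1m\Big)\frac{\log(2/\delta)}{2}}.
\tag{3}
$$

**Theorem 1** (Theorem 1 of [3]). Let the distribution, the score and the target $1-\alpha$ be arbitrary. Suppose that the label weights satisfy $\Phi(\mathbf w)\le V_{\rm opt}$, and set

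$$
G=V_{\rm opt}+D(\chi_{\mathcal C},\mathcal F)+\rho .
$$

Then, with probability at least $1-\delta$,

$$
\mathbb P\{Y\in\mathcal C(X)\mid\mathcal D\}\ge1-\alpha-G-\varepsilon.
\tag{4}
$$

If the $nc$ scores $S(X_i,y)$ are almost surely distinct, then also, with probability at least $1-\delta$,

$$
\mathbb P\{Y\in\mathcal C(X)\mid\mathcal D\}\le1-\alpha+\frac2{n+1}+G+\varepsilon.
\tag{5}
$$

*Proof.* The proof is given in Appendix B. ∎

The four terms of (2) contribute $\varepsilon$, $\rho$, $V_{\rm opt}$ and $D(\chi_{\mathcal C},\mathcal F)$, in that order, and the two bounds correspond to the two signs of (2). The events used in the proof involve neither $\mathbf w$ nor $\alpha$. Each bound thus holds for all weights and targets simultaneously, so the target may also be chosen after seeing the data.

The DKW inequality, which handles the first term, is close to the least that any proof must establish. Appendix D shows that (5) with $\mathcal F=\{0\}$ already implies the sharp one-sided DKW inequality, up to a factor $2$ in the probability and a shift of $4/n$ in the deviation. For this reason we prove the inequality in Appendix A rather than cite it.

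## 4 Kernel-based guarantees

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathcal Z$, and take its unit ball as the family that defines $\Phi$. Denote by $\mathbf w^*$ the weights $w_i^*(y)=\mathbb I\{y=Y_i\}$, for which $P_{\mathbf w^*}=P_n$.

**Theorem 2** (Theorem 2 of [3]). Suppose that $0\le K\le\kappa^2$ and that $\mathbf w$ minimizes $\Phi$ over a set of label weights containing $\mathbf w^*$. Then both statements of Theorem 1 hold with $G$ replaced by

$$
G^K=\inf_{f\in\mathcal H}\Big\{\|\chi_{\mathcal C}-f\|_n+2\kappa\big(1+\sqrt{\log(2/\delta)}\big)\sqrt{\frac1n+\frac1m}\;\|f\|_{\mathcal H}\Big\}.
$$

*Proof.* The proof is given in Appendix C. ∎

The infimum can range over all of $\mathcal H$ because the two middle terms of (2) are linear in $f$. A bound on the unit ball controls them at every norm.

## 5 Conclusion

The coverage guarantees for unsupervised calibration follow from comparing the true and weighted distributions at the threshold that the algorithm selects. This takes one identity and two tail bounds, and it treats the lower and upper guarantees together.

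**Limitations:** The guarantees are those of [3], and we do not improve their rates or their dependence on the number of classes. Lemma 1 is a known inequality, and our proof does not give the local refinements in [10]. We could not consult the full text of [11], so we claim no priority over it for any step in the proof of that lemma.

# Appendices

## A Auxiliary lemmas

The first lemma is the one-sided DKW inequality [6, 10]. Its proof combines the grid from Smirnov's exact formula [14], Reeve's martingale [10] and the calculation behind Hoeffding's lemma [15]. What we add is the choice of $\lambda$.

**Lemma 1.** Let $F_n$ be the empirical distribution function of $n$ i.i.d. real variables with distribution function $F$. For each $s\in\{-1,1\}$ and $\varepsilon>0$,

$$
\mathbb P\Big\{\sup_{q\in\mathbb R}s\big(F(q)-F_n(q)\big)>\varepsilon\Big\}\le e^{-2n\varepsilon^2}.
$$

*Proof.* **Reduction.** Realize the variables as $F^{-1}(U_i)$, where $F^{-1}$ is the quantile function and the $U_i$ are i.i.d. uniform on $(0,1)$. With $N(t)=\#\{i:U_i\le t\}$, we have $nF_n(q)=N(F(q))$. Also,

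$$
nt-N(t)\le\#\{i:1-U_i\le1-t\}-n(1-t),
$$

and the $1-U_i$ are again i.i.d. uniform. For either sign, it thus suffices to bound the probability of the event $A$ that $N(t)>n(t+\varepsilon)$ for some $t\in[0,1]$. Increasing such a $t$ to $N(t)/n-\varepsilon$ shows that, on $A$, we have $N(t)\ge n(t+\varepsilon)$ at some point of the finite set $T=\{k/n-\varepsilon:k\in[n]\}\cap(0,1)$.

**Martingale.** For $\lambda>0$ and $t\in(0,1]$, let

$$
M_t=\prod_{i\in[n]}\Big(1+\frac\lambda t\,\mathbb I\{U_i\le t\}\Big)=\Big(1+\frac\lambda t\Big)^{N(t)}.
$$

Given the values $\max(U_i,t)$ for $i\in[n]$, the points in $(0,t]$ are independent and uniform on that interval. For $0<u<t$, each of their factors in $M_u$ has conditional mean $1+(\lambda/u)(u/t)=1+\lambda/t$, and the other factors equal $1$. Hence $M_t$ is a martingale as $t$ decreases, with mean $(1+\lambda)^n$.

Put $h(t)=(t+\varepsilon)\log(1+\lambda/t)$. On $A$ we have $M_t\ge e^{nh(t)}$ for some $t\in T$, so Doob's inequality gives

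$$
\mathbb P(A)\le\exp\Big(-n\Big[\inf_{t>0}h(t)-\log(1+\lambda)\Big]\Big).
\tag{6}
$$

**Choice of $\lambda$.** In the variable $\theta=\log(1+\lambda/t)\in(0,\infty)$,

$$
h(t)=\varepsilon\theta+\lambda\,b(\theta),\qquad b(\theta)=\frac{\theta}{e^\theta-1}.
$$

The function $b$ is decreasing and convex, since

$$
b'(\theta)=\frac{e^\theta-1-\theta e^\theta}{(e^\theta-1)^2}<0,\qquad
b''(\theta)=\frac{e^\theta\,[(\theta-2)e^\theta+\theta+2]}{(e^\theta-1)^3}>0,
$$

where the bracket equals $\sum_{k\ge3}(k-2)\theta^k/k!$. Choose

$$
\lambda=-\varepsilon/b'(4\varepsilon)>0.
$$

The convex function $\varepsilon\theta+\lambda b(\theta)$ then has zero derivative, and hence its minimum, at $\theta=4\varepsilon$. This value corresponds to $t_*=\lambda/(e^{4\varepsilon}-1)$, so

$$
\inf_{t>0}h(t)=4\varepsilon t_*+4\varepsilon^2.
$$

Finally, on $[0,\infty)$ the function $\psi(\theta)=\log(1+t_*(e^\theta-1))$ satisfies $\psi(0)=0$, $\psi'(0)=t_*$ and $\psi''=\psi'(1-\psi')\le1/4$. By Taylor's formula,

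$$
\log(1+\lambda)=\psi(4\varepsilon)\le4\varepsilon t_*+2\varepsilon^2.
$$

The bracket in (6) is therefore at least $2\varepsilon^2$. ∎

The second lemma is a one-sided form of the standard two-sample bound, proved by the usual symmetrization as in [3, 16].

**Lemma 2.** Let $\rho$ be as in (3). For each $s\in\{-1,1\}$, with probability at least $1-\delta/2$,

$$
W:=\sup_{f\in\mathcal F}s(P_n-\widetilde P_m)f\le\rho.
$$

*Proof.* Let $Z_1',\dots,Z_n'$ be an independent copy of the calibration pairs. Jensen's inequality and the symmetry of each pair $(Z_i,Z_i')$ give

$$
\mathbb E\sup_{f\in\mathcal F}s(P_n-P)f
\le\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i\in[n]}\sigma_i\big(f(Z_i)-f(Z_i')\big)
\le2\mathcal R_n(\mathcal F).
$$

In the same way, $\mathbb E\sup_fs(P-\widetilde P_m)f\le2\mathcal R_m(\mathcal F)$. Hence $\mathbb EW\le2(\mathcal R_n(\mathcal F)+\mathcal R_m(\mathcal F))$. Replacing a calibration pair changes $W$ by at most $B/n$, and replacing a training pair changes it by at most $B/m$. McDiarmid's inequality with $\eta=\delta/2$ completes the proof. ∎

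## B Proof of Theorem 1

Fix $s\in\{-1,1\}$. Given the training pairs, the scores $S(Z_i)$ are i.i.d. with distribution function $q\mapsto P\chi_q$. Since $e^{-2n\varepsilon^2}=\delta/2$, Lemma 1 shows that, with probability at least $1-\delta/2$,

$$
s(P-P_n)\chi_q\le\varepsilon\quad\text{for all }q\in[-\infty,\infty],
\tag{7}
$$

where the left side vanishes at $q=\pm\infty$. By a union bound, (7) and the conclusion of Lemma 2 both hold with probability at least $1-\delta$. On that event, multiplying (2) by $s$ and bounding its terms in order gives

$$
s(P-P_{\mathbf w})\chi_{\mathcal C}\le\varepsilon+\rho+V_{\rm opt}+\|\chi_{\mathcal C}-f\|_n\quad\text{for all }f\in\mathcal F.
$$

For the last term we used that the coefficient of each index pair $(i,y)$ in $P_n-P_{\mathbf w}$ is $(\mathbb I\{y=Y_i\}-w_i(y))/n\in[-1/n,1/n]$. Taking the infimum over $f$ yields

$$
s(P-P_{\mathbf w})\chi_{\mathcal C}\le G+\varepsilon.
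\tag{8}
$$

The map $q\mapsto P_{\mathbf w}\chi_q$ is a distribution function, so (1) gives $P_{\mathbf w}\chi_{\mathcal C}\ge\min\{1,\beta\}\ge1-\alpha$. With $s=-1$ in (8), this proves (4).

If the scores are distinct, this distribution function has jumps of size at most $1/n$. It is below $\beta$ to the left of $\widehat q$, so

$$
nP_{\mathbf w}\chi_{\mathcal C}\le n\beta+1=(n+1)(1-\alpha)+1.
$$

This also holds for $\widehat q=\infty$, where $\beta>1$, and for $\widehat q=-\infty$, where $\chi_{\mathcal C}=0$. Adding the inequality $P_{\mathbf w}\chi_{\mathcal C}\le1$ and dividing by $n+1$ gives $P_{\mathbf w}\chi_{\mathcal C}\le1-\alpha+2/(n+1)$. With $s=1$ in (8), this proves (5). ∎

## C Proof of Theorem 2

By the reproducing property,

$$
\Delta:=\Phi(\mathbf w^*)=\Big\|\frac1n\sum_{i\in[n]}K(Z_i,\cdot)-\frac1m\sum_{j\in[m]}K(\widetilde Z_j,\cdot)\Big\|_{\mathcal H}.
$$

Optimality gives $\Phi(\mathbf w)\le\Delta$. The identity (2) holds for every $f\in\mathcal H$, and each of its two middle terms is at most $\Delta\|f\|_{\mathcal H}$ in absolute value.

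We bound $\Delta$ in the standard way [3, 16]. The two averages are independent and have the same mean, and $\|K(z,\cdot)\|_{\mathcal H}\le\kappa$. Hence

$$
(\mathbb E\Delta)^2\le\mathbb E\Delta^2\le\kappa^2\Big(\frac1n+\frac1m\Big).
$$

Since $K\ge0$, we also have $\|K(z,\cdot)-K(z',\cdot)\|_{\mathcal H}\le\sqrt2\kappa$. McDiarmid's inequality with constants $\sqrt2\kappa/n$ and $\sqrt2\kappa/m$ then gives, with probability at least $1-\delta/2$,

$$
\Delta\le\kappa\big(1+\sqrt{\log(2/\delta)}\big)\sqrt{\frac1n+\frac1m}.
$$

On the intersection of this event with (7), bounding the terms of (2) and taking the infimum over $f\in\mathcal H$ gives (8) with $G^K$ in place of $G$. The two bounds on $P_{\mathbf w}\chi_{\mathcal C}$ in Appendix B finish the proof. ∎

## D Additional results

The following observation supports the discussion in Section 3.2. It is not used in the proofs above.

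**Proposition 1.** Let $F_n$ be the empirical distribution function of $n$ i.i.d. uniform variables on $[0,1]$. The bound (5) implies that, for all $\varepsilon>0$,

$$
\mathbb P\Big\{\sup_{t\in[0,1]}\big(t-F_n(t)\big)>\varepsilon+\frac4n\Big\}\le2e^{-2n\varepsilon^2}.
$$

*Proof.* We may assume that $\delta=2e^{-2n\varepsilon^2}<1$. Take $X$ uniform on $[0,1]$, $\mathcal Y=\{1,2\}$ and $Y\equiv1$, with scores $S(x,1)=x$ and $S(x,2)=x+2$. The $2n$ calibration scores are almost surely distinct. Take $\mathcal F=\{0\}$, $B=V_{\rm opt}=0$ and $1-\alpha=1/(n+1)$, so that $\rho=0$ and $\beta=1/n$.

Let $J$ be an index that maximizes $X_j-F_n(X_j)$. Set $w_J(1)=1$, and $w_i(2)=1$ for $i\ne J$. Then $\widehat q=X_J$, the coverage is $X_J$, and $G=\|\chi_{\mathcal C}\|_n=F_n(X_J)$. By (5), with probability at least $1-\delta$,

$$
\sup_{t\in[0,1]}\big(t-F_n(t)\big)=X_J-F_n(X_J)+\frac1n\le\frac3{n+1}+\varepsilon+\frac1n\le\varepsilon+\frac4n.\qquad∎
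$$
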